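# Localizing the Pareto Set without Dense Sampling under a Gaussian Kernel Prior

Claude

*Autonomous unpublished manuscript*

**Abstract** By a theorem of Stephens and Baritompa, extended to several objectives by Lovison, an algorithm that converges on a sufficiently rich class of functions must sample densely. We consider $m\ge2$ objectives that are independent Gaussian processes with a common, known Gaussian kernel, evaluated exactly on a box or a flat torus of any dimension $n$. We prove that, almost surely, values and gradients on an arbitrarily small piece of the Pareto critical manifold determine every function of the kernel's Hilbert space, with an explicit modulus of stability. Two algorithms that use no bound on the objectives inherit global convergence from this fact. For Thompson sampling with random scalarizations, the limit set of the entire sample sequence is almost surely the closure of the global Pareto set; on a box we assume that some Pareto optimum is interior. The same holds for a deterministic algorithm that merely optimizes the gradient-enhanced kriging interpolant; on a box we assume that its samples do not accumulate on the boundary. For $m\le n$ both sample sequences are then nowhere dense.

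**Keywords** Multiobjective optimization · global optimization · Pareto critical set · Thompson sampling · unique continuation

**Mathematics Subject Classification** 90C26 · 90C29 · 60G15 · 32A15

## 1 Introduction

Stephens and Baritompa [20] showed that global optimization from local information forces dense sampling. Lovison [14] carried their argument over to several objectives. He also gave a planar method that avoids filling the domain, at the price of knowing a Lipschitz constant for the Jacobian determinant. He proposed two further tasks: to pass to higher dimensions, and to dispense with the constant by adapting strategies such as those based on kriging.

We carry out both tasks in the usual probabilistic model of kriging. The objectives are $m\ge2$ independent Gaussian processes with the same known Gaussian kernel, on a box or a flat torus, and evaluations are exact. No finite set of data then excludes a hidden peak. Nevertheless, the following statements hold almost surely.

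- Any small piece of the Pareto critical manifold is a stable set of uniqueness for values and gradients of functions in the kernel's Hilbert space (Theorem 3).
- Pure exploitation of the gradient-enhanced interpolant localizes the global Pareto set. On a box this is asserted for runs with no limit point on the boundary (Theorem 6).
- Thompson sampling, from function values alone, localizes the global Pareto set. In particular it visits each closed region away from that set only finitely often. On a box this is asserted when a Pareto optimum is interior (Theorem 7).

In other words, the work spent on tracing one branch of optima already pays for the global search. This does not contradict [14, 20], because the functions on which we prove convergence do not form a sufficiently rich class. Nor is it a mere effect of asking for almost sure convergence: under a Matérn prior, dense sampling remains necessary (Proposition 1).

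Analyticity alone does not explain these results. An analytic function is determined by its values on a ball, and one could force an algorithm to fill a small ball. Our algorithms contain no such device. Their samples are attracted to a set of dimension at most $m-1$, and for $m\le n$ many analytic functions vanish on it to any given order. The point is that the complexification of this thin set is connected and too large to be a set of double zeros in the kernel's Hilbert space.

The closest earlier results concern a single objective.

- Vazquez and Bect [21] proved that expected improvement samples densely for kernels of finite smoothness, and observed that their hypothesis fails for the Gaussian kernel.
- In one variable, Yarotsky exhibited a nondense trajectory for the Gaussian kernel [23], and proved convergence for functions analytic in a large domain [24].
- Consistency of the best observed value holds for general continuous Gaussian processes [1].
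- Regions can be discarded if one accepts a prescribed probability of failure [8]. Cumulative regret can be kept bounded if a bound on the Hilbert norm is known [10]; our objectives have infinite norm.
- Recent rates for noiseless Thompson sampling [22] concern the simple regret.
- Jones [11] describes how optimizing an interpolant can miss the global optimum.

For several objectives, the randomized algorithm below is that of Paria, Kandasamy and Póczos [15], a relative of ParEGO [13]. Their bounds on the Bayes regret allow infinitely many visits to every region. We know of no earlier result identifying the limit set of this algorithm.

Our proofs adapt classical tools. These are the Morse-theoretic proof of the Lefschetz theorem by Bott and Griffiths [4, 9], quantitative transversality in the spirit of Donaldson [6], and a Schwarz lemma of the kind used by Bombieri [3].

## 2 Notations, definitions and basic results

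### 2.1 Optimality and convergence

The domain $W$ is a box in $\mathbb R^n$ or a torus $\mathbb R^n/(L\mathbb Z)^n$, with $n\ge1$. For the torus, $\operatorname{int}W=W$ and $\partial W=\emptyset$. We maximize $f=(f_1,\dots,f_m)$, with $m\ge2$, and write $\mathbf 1=(1,\dots,1)$.

- $\theta_{op}$ is the set of global Pareto optima of $f$.
- The *gap* of $x$ is $\Delta(x)=\max_{x'\in W}\min_i\,(f_i(x')-f_i(x))$. The set of weak Pareto optima is $\theta_w=\{\Delta=0\}\supseteq\theta_{op}$.
- For $a\in\mathbb R^m$ let $s_a(v)=\min_i(v_i-a_i)$, as in [16]. For continuous $\varphi:W\to\mathbb R^m$, a point is *$a$-optimal* for $\varphi$ if it maximizes $s_a\circ\varphi$. The maximum is $V_\varphi(a)$. We fix a Borel choice $x^\star(\varphi,a)$ of an $a$-optimal point.
- Every $a$-optimal point is a weak Pareto optimum of $\varphi$, and a weak optimum $x$ is $\varphi(x)$-optimal. An $a$-optimal point that maximizes $\sum_i\varphi_i$ among all $a$-optimal points is a Pareto optimum.
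- For a sample sequence $(x_k)$, $X_f'$ is its set of limit points, and $S_k$ is the set of nondominated points among $x_1,\dots,x_k$.

We say that a run *localizes the Pareto set* if
$$X_f'=\overline{\theta_{op}}\qquad\text{and}\qquad d_{\mathcal H}(S_k,\theta_{op})\to0, \tag{1}$$
where $d_{\mathcal H}$ is the Hausdorff distance. The first condition is localization in the sense of [20]. The second is strict localization in the sense of [14].

### 2.2 The objectives

For a box, let $h=1$ and let $d\xi$ be Lebesgue measure on $\mathbb R^n$. For the torus, let $h=2\pi/L$ and let $d\xi$ be counting measure on $h\mathbb Z^n$. Put
$$K(x,x')=c_0\int e^{-|\xi|^2/2}e^{i\xi\cdot(x-x')}\,d\xi,\qquad K(x,x)=1 .$$
This is $e^{-|x-x'|^2/2}$ or its normalized periodization. Since the size of $W$ is arbitrary, the unit length scale is no restriction. The $f_i$ are independent centered Gaussian processes with covariance $K$. We use standard facts on Gaussian measures from [2].

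- The reproducing kernel Hilbert space $H$ consists of the real functions $g(x)=\int\hat g(\xi)e^{i\xi\cdot x}d\xi$ with $\|g\|^2=c_0^{-1}\int|\hat g|^2e^{|\xi|^2/2}d\xi<\infty$. It is dense in $C(W)$. Its complexification is $H_{\mathbb C}$.
- Elements of $H$, and almost surely the $f_i$, extend holomorphically to $W_{\mathbb C}$, which is $\mathbb C^n$ or $\mathbb C^n/(L\mathbb Z)^n$. Writing $y=\operatorname{Im}z$ and completing the square gives
$$|g(z)|\le C\|g\|e^{|y|^2},\qquad \mathbb E|f_i(z)|^2\le Ce^{2|y|^2}. \tag{2}$$
- Let $\mathcal F_k$ be the history of a sequential algorithm after $k$ samples, and let $H_k\subset H$ be the common kernel of the observed functionals. Given $\mathcal F_k$, the $f_i$ are independent and Gaussian with Cameron–Martin space $H_k$. The conditional mean $\mu_k$ of $f$ is the interpolant of least norm. The conditional standard deviation of $f_i(x)$ is
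$$\sigma_k(x)=\max\{g(x):g\in H_k,\ \|g\|\le1\}.$$
- Translating a Gaussian measure by a Cameron–Martin vector of norm $t$ gives an equivalent measure, whose density has second moment $e^{t^2}$.

### 2.3 Two basic results

The first is the argument of [14, 20] in probabilistic form.

**PROPOSITION 1** *Replace $K$ by a kernel with continuous sample paths whose Hilbert space contains $C^\infty(W)$, such as a Matérn kernel. Suppose that an algorithm uses local information, and that the closure of its samples almost surely meets $\theta_{op}$. Then it almost surely samples densely.*

*Proof* Otherwise there are an open ball $U$ and $t>0$ such that, with positive probability, the run avoids $U$ and $\max_i\|f_i\|_\infty<t/2$. Take a smooth $g$ with compact support in $U$ and maximum $1$. On that event the run on $f+tg\mathbf 1$ is the same as the run on $f$, while all Pareto optima of $f+tg\mathbf 1$ lie in the support of $g$. The two maps have equivalent laws, a contradiction. □

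The second is the two-constants theorem [17], applied to one variable at a time with Fubini's theorem.

**PROPOSITION 2** *Given $d$ and $\beta>0$, there is $\kappa>0$ with the following property. Let $F$ be holomorphic on $\{|t_j|<3\}\subset\mathbb C^d$, with $|F|\le1$. If $|F|\le\delta\le1$ on a subset of $[-1,1]^d$ of measure at least $\beta$, then $|F|\le\delta^\kappa$ on $\{|t_j|\le2\}$.*

## 3 A piece of the critical set carries global information

Let $I\subseteq\{1,\dots,m\}$ have $p$ elements. Write $f_I=(f_i)_{i\in I}$ and $f_\lambda=\sum_{i\in I}\lambda_if_i$, and define
$$Z_I=\{(z,[\lambda])\in W_{\mathbb C}\times\mathbb{CP}^{p-1}:\ \nabla f_\lambda(z)=0\}.$$
Let $Z_I^{\mathbb R}$ be its set of real points. By Smale's first order condition [19], the interior Pareto critical points of $f_I$ are the projections of the points with $\lambda\ge0$.

**THEOREM 3** *There is $c>0$, depending only on $W$ and $m$, such that almost surely the following holds for every $I$ with $p\ge2$.*

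*The set $Z_I^{\mathbb R}$ is an analytic manifold of dimension $p-1$. For every nonempty open $O\subseteq Z_I^{\mathbb R}$ there is $\delta_0>0$ such that, if $0<\delta<\delta_0$, $g\in H$, $\|g\|\le1$ and*
$$|g(x)|+|\nabla g(x)|\le\delta\qquad\text{for all }(x,[\lambda])\in O,$$
*then*
$$\max_W|g|\le\exp\!\big(-(\log\log\delta^{-1})^{c}\big).$$
*In particular, an element of $H$ that vanishes with its gradient on $O$ is zero.*

For $p=1$ the conclusion is false, since critical points are isolated. It also fails for special analytic objectives. If $W$ is a box, $m\le n$ and $f_i=-|x-c_i|^2$ with affinely independent $c_i$, the critical set lies in an affine hyperplane $\{\ell=0\}$, and $\ell^2e^{-|x|^2/2}\in H$.

We use the following notation in this section.

- $\omega(z)=|z|^2/2$ for a box, and $\omega(z)=|y|^2$ for the torus. In both cases $\omega$ is proper and $\omega-|y|^2$ is pluriharmonic.
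- $B_R=\{\omega\le R^2\}$ and $M_R=B_R\times\mathbb{CP}^{p-1}$. We use the product of the flat and Fubini–Study metrics.
- $Z=Z_I$ and $N(z,[\lambda])=e^{-|y|^2}|\nabla f_\lambda(z)|/|\lambda|$.

Exponents of $R$ are deterministic. The meaning of "large $R$" may depend on $f$.

### 3.1 Quantitative transversality

**LEMMA 4** *Let $p\ge1$ and $q=2n+3$. There are $C,b_0$ such that almost surely, for large $R$ and all $z\in B_R$:*

*(i) the derivatives of order at most $q+1$ of $f$, and of every $g$ in the unit ball of $H$, are bounded at $z$ by $R^Ce^{|y|^2}$;*

*(ii) for all unit vectors $\lambda\in\mathbb C^I$ and $\eta\in\mathbb C^n$,*
$$|\nabla f_\lambda(z)|+|\partial_\eta f_I(z)|+|\nabla\partial_\eta f_\lambda(z)|\ge R^{-b_0}e^{|y|^2}. \tag{3}$$

*Proof* By (2), the integral of $|f|^2e^{-2|y|^2}(1+\omega)^{-n-1}$ over $W_{\mathbb C}$ has finite expectation. On a ball of radius $1/R$ centered in $B_R$, the weight $|y|^2$ varies by $O(1)$. The mean value inequality and Cauchy's estimates give (i).

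*The degenerate jets.* Let $\mathcal P$ be the space of $p$-tuples of polynomials of degree at most $q$ on $\mathbb C^n$. For fixed $(w,[\lambda],[\eta])$, the equations
$$\nabla P_\lambda(w)=0,\qquad\partial_\eta P(w)=0,\qquad\nabla\partial_\eta P_\lambda(w)=0$$
form a linear system on $\mathcal P$. It has rank $n+p-1$ on the first derivatives at $w$, and rank $n$ on the second derivatives. The parameters have dimension $2n+p-2$, which is one less than the total rank. So all the solutions lie in a fixed algebraic hypersurface $D\subset\mathcal P$.

By constancy of the rank and compactness, for $|w|\le1$ and unit $\lambda,\eta$,
$$\operatorname{dist}(P,D)\le C\big(|\nabla P_\lambda(w)|+|\partial_\eta P(w)|+|\nabla\partial_\eta P_\lambda(w)|\big). \tag{4}$$

*Prescribing a jet.* Fix $z_0\in B_R$, with imaginary part $y_0$. Let $T$ assign to a $p$-tuple of functions its Taylor polynomial of degree $q$ at $z_0$, multiplied by $e^{-|y_0|^2}$. Let $Q=-2y_0+[0,h)^n$, and consider the functions
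$$e^{|y_0|^2}\int_Qe^{i\xi\cdot(z-z_0)}d\xi\ \prod_{j=1}^n\big(e^{ih(z_j-z_{0j})}-1\big)^{\alpha_j},\qquad|\alpha|\le q .$$
Their spectra lie within a bounded distance of $-2y_0$. Since $2|y_0|^2+2\xi\cdot y_0+|\xi|^2/2=|\xi+2y_0|^2/2$, their norms in $H_{\mathbb C}$ are bounded.

Their normalized Taylor coefficients form a triangular matrix, with fixed nonzero diagonal and entries $O(R^q)$. Hence $T:H_{\mathbb C}^p\to\mathcal P$ has a right inverse of norm at most $R^C$.

Let $E$ be the orthogonal complement of $\ker T\cap H^p$ in $H^p$. Its dimension $d$ is bounded. After orthogonal projection, the right inverse takes values in $E_{\mathbb C}\cong\mathbb C^d$. Moreover $Tf_I$ has the law of $T\zeta$, where $\zeta$ is a standard real Gaussian vector in $E$. The set $D'=T^{-1}(D)\cap E_{\mathbb C}$ is a hypersurface of bounded degree, and
$$\operatorname{dist}(\zeta,D')\le R^C\operatorname{dist}(T\zeta,D).$$

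*Real points near a complex hypersurface.* Let $0<\varepsilon<1$. Among the points of $[-R,R]^d$ within distance $\varepsilon$ of $D'$, choose a maximal $4\varepsilon$-separated family. The open complex balls of radius $2\varepsilon$ about its points are disjoint. By Lelong's inequality [5], each meets $D'$ in $(2d-2)$-dimensional volume at least a constant times $\varepsilon^{2d-2}$.

All these balls lie in $\Pi^d$, where $\Pi\subset\mathbb C$ is a rectangle of area $O(R\varepsilon)$. By Wirtinger's formula [5], the volume of $D'\cap\Pi^d$ is the sum of the volumes of its projections on the coordinate hyperplanes, counted with multiplicity. It is therefore $O((R\varepsilon)^{d-1})$.

So the family has $O(R^{d-1}\varepsilon^{1-d})$ points, and the set from which it was chosen has measure $O(R^{d-1}\varepsilon)$. Consequently
$$\mathbb P\big(\operatorname{dist}(Tf_I,D)\le\varepsilon\big)\le R^C\varepsilon+Ce^{-R^2/2}.$$

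*Conclusion.* Take $r=R^{-b_1}$, $\varepsilon=r^{2n+1}$, and an $r$-net of $B_R$ with $O((R/r)^{2n})$ points. For $b_1$ large, the total failure probability is summable over the integers $R$. Thus almost surely, for large $R$, we have $\operatorname{dist}(Tf_I,D)>r^{2n+1}$ at every point $z_0$ of the net.

Within distance $r$ of $z_0$, the derivatives of order at most two of $e^{-|y_0|^2}f_I$ and of $Tf_I$ differ by at most $R^Cr^{2n+2}$, by (i). If $b_1>C$, this is negligible compared with $r^{2n+1}$. Now (4) gives (3). □

For $p=1$, the lemma says that each $f_i$ has only nondegenerate critical points. From now on let $p\ge2$.

Near a point $(z_0,[\lambda_0])$ with $|\lambda_0|=1$, the set $Z$ is the zero set of
$$S(w,\nu)=e^{-|y_0|^2}\nabla f_{\lambda_0+\nu}(z_0+w),\qquad w\in\mathbb C^n,\quad\nu\perp\lambda_0 .$$
On a ball of radius $1/R$, the first two derivatives of $S$ are bounded by $R^C$, and $\log(N/|S|)$ has gradient $O(R)$. If $N\le R^{-b_0}/4$ at the center, then (3) shows that $DS(0)$ has a right inverse of norm $O(R^{b_0})$.

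In particular, $Z$ and $Z^{\mathbb R}_I$ are manifolds of dimension $p-1$, complex and real respectively. Apply the quantitative implicit function theorem, using Lemma 4 at radius $5R$. It gives an exponent $b\ge1$ for which the following hold, with $\rho=R^{-b}$ and $R$ large.

**(A)** At points of $M_{4R}$ where $0<N\le\rho$, the distance to $Z$ is at most $N/\rho$, and $|\nabla N|\ge\rho$.

**(B)** Near each $P\in Z\cap M_{3R}$, the manifold $Z$ is a holomorphic graph of slope at most $1/10$ over the ball of radius $32\rho$ in its tangent space.

Let $Z(P,r)$ be the set of points of $Z$ within distance $r$ of $P$. The graph over the ball of radius $\rho/2$ lies in $Z(P,\rho)$. The graph over the ball of radius $4\rho$ contains $Z(P,2\rho)$. Hadamard's three circles theorem, applied on lines through the origin, therefore gives
$$\sup_{Z(P,2\rho)}|F|\le\Big(\sup_{Z(P,\rho)}|F|\Big)^{1/2} \tag{5}$$
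for every holomorphic $F$ with $|F|\le1$ on $M_{4R}$.

### 3.2 The complex critical manifold is connected

Set $\tau=e^{-R^2}$. We will use the following fact twice. If $S$ is a holomorphic map to $\mathbb C^n$, then at a point where $S\ne0$ the Levi form of $\log|S|$ vanishes on
$$\{v:\ DS(v)\in\mathbb C S\}. \tag{6}$$
This complex subspace has codimension at most $n-1$.

**LEMMA 5** *For large $R$, any two points of $Z\cap M_R$ are joined by a chain of at most $R^{C}$ points of $Z\cap M_{3R}$, with consecutive distances at most $\rho$.*

*Proof* Off $Z$, consider $u=\log N+\omega/2$. Locally, up to a constant,
$$u=\log|S|-|y|^2+\omega/2-\log|\lambda| .$$
The last three terms have a negative definite Levi form. Hence the Levi form of $u$ is negative definite on the subspace (6), whose dimension is at least $(n+p-1)-(n-1)=p\ge2$.

We record three further facts.

- On $M_{R+1}\setminus Z$ we have $u\le R^2-2$, by Lemma 4(i).
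- The set $\{N\ge\tau,\ u\le R^2\}$ is compact and lies in $M_{2R}$.
- On $\{N=\tau\}\cap M_{3R}$, property (A) gives $\langle\nabla u,\nabla N\rangle\ge|\nabla N|(\rho/\tau-CR)>0$.

On a neighborhood of $\{N\ge\tau\}\cap M_{3R}$, approximate $u$ in $C^2$ by a Morse function $\tilde u$. Choose it so that $|\tilde u-u|<1$, and so that the Levi form condition and the last inequality persist.

Every critical point of $\tilde u$ in this set has index at least two. Otherwise its Hessian would be nonnegative on a real hyperplane, hence on a complex hyperplane. The Levi form would be nonnegative there too, which is incompatible with being negative definite on a complex plane. Thus the stable manifolds of the flow of $-\nabla\tilde u$ have codimension at least two.

Join the two given points by a path in $M_{R+1}$ that avoids these stable manifolds. Let each point of the path with $N\ge\tau$ flow until it reaches $\{N=\tau\}$. Its trajectory remains in $\{N\ge\tau,\ u\le R^2\}$ and cannot converge to a critical point, so it does arrive. It arrives transversally, so the arrival point depends continuously on the starting point. Leaving the other points fixed, we obtain a path in $\{N\le\tau\}\cap M_{2R}$.

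By (A), this path stays within $\tau/\rho\ll\rho$ of $Z$. This yields a chain with steps at most $\rho$. In a shortest such chain, nonconsecutive points are more than $\rho$ apart. A volume count in $M_{3R}$ bounds its length by $R^C$. □

### 3.3 Proof of Theorem 3

*Small on the whole critical manifold.* Fix $P_0\in O$. Near $P_0$, the manifold $Z$ has a holomorphic parametrization that takes a real cube into $O$. Proposition 2 gives $|g|+|\nabla g|\le C\delta^\kappa$ on a fixed neighborhood of $P_0$ in $Z$. For large $R$, this neighborhood contains $Z(P_0,\rho)$, and $P_0\in M_R$.

Multiplied by $e^{-33R^2}$, the function $g$ and its partial derivatives are bounded by $1$ on $M_{4R}$. Iterate (5) along the chains of Lemma 5, whose length is at most $R^{C_1}$. We obtain
$$|g|+|\nabla g|\le Ce^{33R^2}\delta^{\kappa2^{-R^{C_1}}}\qquad\text{on }Z\cap M_R .$$
Choose $R=(\log\log\delta^{-1})^{1/C_1}$. For small $\delta$, the right side is at most $\tau^2$.

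*Small everywhere.* Assume $g\ne0$, fix $i\in I$, and put $N_i=e^{-|y|^2}|\nabla f_i|$. We claim that
$$e^{-|y|^2}|g|\le R^C\max(N_i,\tau)^2\qquad\text{on }B_{R/2}. \tag{7}$$
Where $N_i\ge\rho^2$, this follows from (2). Elsewhere, (A) provides a point of $Z\cap M_R$ within distance $N_i/\rho\le1/R$ of $(z,[e_i])$. Taylor's formula at that point, with Lemma 4(i), gives (7).

On $\Omega=\{z\in\operatorname{int}B_{R/2}:N_i>\tau\}$, consider
$$v=\log\big(e^{-|y|^2}|g|\big)-\tfrac32\log N_i-\tfrac12\omega=\log|g|-\tfrac32\log|\nabla f_i|+\tfrac12\big(|y|^2-\omega\big).$$
By (7), $v\le C\log R+\frac12\log N_i-\frac12\omega$ on $\overline\Omega$. At a boundary point, either $N_i=\tau$ or $\omega=R^2/4$. In both cases
$$v\le C\log R-R^2/8. \tag{8}$$

At a point of $\Omega$ where $g\ne0$, the Levi form of $v$ vanishes on the nonzero subspace (6) for $S=\nabla f_i$. So for $\varepsilon>0$ the function $v+\varepsilon\omega$ has no interior maximum. Letting $\varepsilon\to0$ shows that (8) holds throughout $\Omega$.

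On $W$, both $N_i$ and $\omega$ are bounded. Using (8) on $W\cap\Omega$ and (7) on the rest of $W$, we get $\max_W|g|\le e^{-R^2/9}$ for large $R$. The theorem follows with $c=1/C_1$. □

## 4 Two globally convergent algorithms in any dimension

Both algorithms start from an arbitrary fixed $x_1\in W$. Neither takes a Lipschitz constant, a norm bound or a confidence level as input.

**Algorithm 1** *Pure exploitation.* Fix a dense sequence $(a_k)$ in $\mathbb R^m$. For $k=1,2,\dots$:

1. Evaluate $f(x_k)$ and $Df(x_k)$.
2. Form the least norm interpolant $\mu_k$ of all values and derivatives observed so far.
3. Set $x_{k+1}=x^\star(\mu_k,a_k)$.

**Algorithm 2** *Thompson sampling.* Fix a probability measure $\gamma$ with a positive continuous density on $\mathbb R^m$. For $k=1,2,\dots$:

1. Evaluate $f(x_k)$.
2. Draw $\tilde f_k$ from the conditional law of $f$ given the observed values, and independently draw $a_k$ from $\gamma$.
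3. Set $x_{k+1}=x^\star(\tilde f_k,a_k)$.

**THEOREM 6** *Let $f$ be as in Section 2.2, with $m\ge2$. Almost surely on the event $X_f'\cap\partial W=\emptyset$, Algorithm 1 localizes the Pareto set in the sense of (1), and $\mu_k\to f$ uniformly on $W$.*

**THEOREM 7** *Let $f$ be as in Section 2.2, with $m\ge2$. Almost surely on the event $\theta_{op}\cap\operatorname{int}W\ne\emptyset$, Algorithm 2 localizes the Pareto set in the sense of (1). Moreover, there is $c'>0$, depending only on $W$ and $m$, such that almost surely on this event, for all large $k$,*
$$\max_W\sigma_k\le e^{-(\log k)^{c'}},\qquad\Delta(x_{k+1})\le e^{-(\log k)^{c'}} .$$

On the torus both events are certain. If $m\le n$, then $\theta_w$ lies in the union of $\partial W$ and the projection of an $(m-1)$-dimensional manifold. The closure of a localizing sample sequence then has measure zero.

On a box, the condition in Theorem 6 cannot simply be dropped. Let $x_1$ be a vertex. With positive probability every component of $\mu_1$ has its unique maximum at $x_1$, and Algorithm 1 never moves. Given these data, $x_1$ is still dominated with positive probability.

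### 4.1 Algorithm discussion

We first reduce localization to uniform convergence of the model. The perturbation argument in part (i) is that used by Kim and Pollard [12] for uniqueness of maxima.

**LEMMA 8** *Almost surely the following hold.*

*(i) For every open $U\subseteq W$ that meets $\theta_w$, there is $a$ such that all $a$-optimal points of $f$ lie in $U$. In particular $\theta_w=\overline{\theta_{op}}$.*

*(ii) Suppose that $\varphi_k\to f$ uniformly, that $(a_k)$ is dense, and that $x_{k+1}$ is $a_k$-optimal for $\varphi_k$. Then (1) holds, and $\Delta(x_{k+1})\le2\|\varphi_k-f\|_\infty$.*

*Proof* (i) It suffices to treat countably many pairs $B\subset U\ne W$, where $B$ is a closed ball and $U$ an open ball. Put
$$\Phi(f)=\sup_a\Big(\max_Bs_a\circ f-\max_{W\setminus U}s_a\circ f\Big).$$
This is finite and continuous in $f$. Choose $g\in H$ with $g\ge1$ on $B$ and $g\le0$ off $U$. Then $t\mapsto\Phi(f+tg\mathbf 1)$ is strictly increasing.

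Now $f$ is the sum of a Gaussian multiple of $g\mathbf 1$ and an independent remainder. Hence $\mathbb P(\Phi=0)=0$. If $B$ contains a weak optimum $x$, then $a=f(x)$ shows that $\Phi\ge0$. So $\Phi>0$, as required. One of the $a$-optimal points is a Pareto optimum, which gives $\theta_w=\overline{\theta_{op}}$.

(ii) The point $x_{k+1}$ is weakly optimal for $\varphi_k$. This gives the bound on the gap, and hence $X_f'\subseteq\theta_w$.

Let $U$ and $a$ be as in (i). For $k$ large and $a_k$ near $a$, we have $x_{k+1}\in U$, and this happens infinitely often. Thus $X_f'=\theta_w$.

The set $\{x:s_a(f(x))>\max_{W\setminus U}s_a\circ f\}$ is open, lies in $U$ and meets $\theta_w$. So it contains a sample. It also contains every point that dominates one of its points. Hence $S_k$ meets $U$ for all large $k$.

Conversely, for each $\varepsilon>0$ only finitely many samples lie at distance at least $\varepsilon$ from $\theta_w$. Each of them is strictly dominated by a point of $\theta_w$, hence by some sample. So they all eventually leave $S_k$. By compactness, $d_{\mathcal H}(S_k,\theta_{op})\to0$. □

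Next we show that optimal points fill a piece of some $Z_I^{\mathbb R}$.

**LEMMA 9** *Almost surely the following holds for every map $\varphi$ analytic near $W$, and every compact subanalytic $Y\subseteq\operatorname{int}W$ on which $\varphi=f$ and $D\varphi=Df$.*

*Let $x_0$ be a Pareto optimum of $\varphi$. Suppose that $Y$ contains an $a$-optimal point of $\varphi$ for every $a$ near $a_0=\varphi(x_0)$. Then there are a set $I$ with $|I|\ge2$, an open cube $A\subset\mathbb R^m$ and an analytic map $x:A\to Y$ such that:*

*(i) $x(a)$ is $a$-optimal for $\varphi$, and the minimum in $s_a(\varphi(x(a)))$ is attained exactly at the indices in $I$;*

*(ii) $Df_I(x(a))$ has rank $|I|-1$, and $\operatorname{im}Dx(a)+\ker Df_I(x(a))=\mathbb R^n$;*

*(iii) the image under $x$ of any open subset of $A$ is the projection of an open subset of $Z_I^{\mathbb R}$.*

*Proof* Write $V=V_\varphi$. Apply subanalytic choice and analytic cell decomposition [7]. They give finitely many connected open cells with dense union in a neighborhood of $a_0$. On each cell, $V$ is analytic, there is an analytic choice $x(a)\in Y$ of an $a$-optimal point, and its set $I$ of active indices is constant.

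Fix $a$ in a cell. Let $x'$ be near $x(a)$. Put $a_i'=a_i+\varphi_i(x')-\varphi_i(x(a))$ for $i\in I$, and let $a_j'$ be arbitrary near $a_j$ for $j\notin I$. Then
$$V(a')\ge s_{a'}(\varphi(x'))=V(a).$$
Differentiate at this local minimum. We find that $\lambda(a)=-\nabla V(a)$ is supported in $I$, and that $\nabla f_{\lambda(a)}(x(a))=0$. Since $V(a+t\mathbf 1)=V(a)-t$, we also have $\sum_i\lambda_i=1$.

Now $f_I(x(a))=a_I+V(a)\mathbf 1$. Its derivative in $a_I$ is $\mathrm{Id}-\mathbf 1\lambda^{\mathsf T}$, of rank $|I|-1$. The rank of $Df_I(x(a))$ cannot be larger, because $\lambda$ annihilates its image. This proves (ii). It also shows that $a\mapsto(x(a),[\lambda(a)])$ is a submersion into $Z_I^{\mathbb R}$, which proves (iii).

It remains to find a cell with $|I|\ge2$. Suppose there is none. On a cell with $I=\{i\}$, the point $x(a)$ is critical for $f_i$, hence constant. If $a_0$ lies in the closure of the cell, this point is $a_0$-optimal. Since $x_0$ is a Pareto optimum, the value of $f$ at the point is $a_0$.

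If all cells adjacent to $a_0$ had the same index $i$, then $V(a)=a_{0,i}-a_i$ near $a_0$. For $j\ne i$ and small $\varepsilon>0$, the equality $V(a_0+\varepsilon e_j)=0$ would produce a point dominating $x_0$.

So two different indices $i,j$ occur. It follows that, at some critical point of $f_i$, the function $f_j$ takes one of its own critical values.

This event has probability zero. Given $f_j$, the union of its critical level sets is Lebesgue null. The critical points of $f_i$ form an independent countable set with a translation invariant law. By Fubini's theorem they almost surely avoid any given null set. □

### 4.2 Proof of Theorem 6

For each $R$, the maps $\mu_k=\mathbb E[f\mid\mathcal F_k]$ form a martingale in the Banach space $C(B_R,\mathbb C^m)$. So they converge almost surely, locally uniformly on $W_{\mathbb C}$, to the holomorphic map $\varphi=\mathbb E[f\mid\mathcal F_\infty]$. Put $H_\infty=\bigcap_kH_k$.

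Assume $X_f'\cap\partial W=\emptyset$. Choose a closed box $W'\subset\operatorname{int}W$ containing $X_f'$; for the torus take $W'=W$. Let $Y$ be the set of points of $W'$ at which $\varphi-f$ and every $g\in H_\infty$ vanish together with their first derivatives. It is the intersection of $W'$ with an analytic set, so it is compact and subanalytic. It contains $X_f'$.

Given $a$, choose a subsequence along which $a_k\to a$ and $x_{k+1}$ converges. The limit lies in $Y$ and is $a$-optimal for $\varphi$. Thus Lemma 9 applies at any Pareto optimum of $\varphi$.

By part (iii) of that lemma, every $g\in H_\infty$ vanishes with its gradient on a nonempty open subset of some $Z_I^{\mathbb R}$ with $|I|\ge2$. Theorem 3 gives $H_\infty=\{0\}$. Hence $\sigma_k(x)\to0$ for every $x$.

By martingale convergence, for each fixed $x$,
$$\mathbb E\big[(f_i(x)-\varphi_i(x))^2\mid\mathcal F_\infty\big]=\lim_k\sigma_k(x)^2 .$$
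The event under consideration belongs to $\mathcal F_\infty$. So almost surely on it, $\varphi=f$ on a countable dense set, and therefore on $W$. Lemma 8(ii) completes the proof. □

### 4.3 Proof of Theorem 7

Here convergence of $\sigma_k$ to zero is not enough. The algorithm makes a fresh random draw at every step, and we need $\max_W\sigma_k=o(1/\sqrt{\log k})$. This is why the modulus in Theorem 3 matters. Moreover, no gradients are observed, so we must show that they are learned.

*Step 1: few samples have large variance.* We claim that, for any sequence and any small $\delta$,
$$\#\{j:\sigma_j(x_{j+1})>\delta\}\le C(\log\delta^{-1})^n. \tag{9}$$
By (2), Taylor polynomials of degree $d$ approximate the unit ball of $H$ within $Ce^{-d}$ on $W$, or on a fundamental domain of $W$. Dually, all the unit vectors $K(\cdot,x)$ lie within $Ce^{-d}$ of a fixed subspace of dimension $J=O(d^n)$.

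Any $2J$ of these vectors form a system with all singular values at most $\sqrt{2J}$, and with $J$ of them at most $C\sqrt{2J}e^{-d}$. So they span a parallelepiped of volume at most $(CJe^{-d})^J$.

On the other hand, $\sigma_j(x_{j+1})$ is the distance of $K(\cdot,x_{j+1})$ from the span of its predecessors. So $2J$ indices counted in (9) would give a volume greater than $\delta^{2J}$. This is impossible for $d=\lceil3\log\delta^{-1}\rceil$, which proves (9).

*Step 2: the variance is small at the true optima.* Let $a$ have law $\gamma$, independently of everything else. Given $\mathcal F_k$, the pairs $(f,a)$ and $(\tilde f_k,a_k)$ have the same law, as in [18]. Hence
$$\mathbb P\big(\sigma_k(x^\star(f,a))>\delta\big)=\mathbb P\big(\sigma_k(x_{k+1})>\delta\big).$$
The left side is nonincreasing in $k$. By (9), it is at most $Ck^{-1}(\log\delta^{-1})^n$. For $\delta_k=\exp(-k^{1/(2n)})$, this bound is $Ck^{-1/2}$.

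*Step 3: a pointwise inequality.* Choose an $\mathcal F_k$-measurable $g_k\in H_k$ with $\|g_k\|=1$ and $\max_Wg_k=\max_W\sigma_k$. Given $\mathcal F_k$, the law of $f\pm g_k\mathbf 1$ has a density with second moment $e^m$ with respect to the law of $f$. Put $x_\pm=x^\star(f\pm g_k\mathbf 1,a)$. Step 2 and the Cauchy–Schwarz inequality give
$$\mathbb P\big(\sigma_k(x_+)>\delta_k\ \text{ or }\ \sigma_k(x_-)>\delta_k\big)\le Ck^{-1/4}. \tag{10}$$

Call $a$ *good at time $k$* if neither inequality in (10) holds. For such $a$ and every $x\in W$,
$$s_a(f(x))\pm g_k(x)\le s_a(f(x_\pm))\pm g_k(x_\pm)\le V_f(a)+\delta_k .$$
That is,
$$|g_k(x)|\le\delta_k+V_f(a)-s_a(f(x))\qquad\text{for all }x\in W. \tag{11}$$
The bounds (10) are summable along $k=2^j$. So, almost surely, the $\gamma$-measure of the set of good $a$ tends to $1$ along this subsequence.

*Step 4: the variance is small everywhere.* Assume that a Pareto optimum is interior. Choose an open ball $U$ around it, with closure $Y\subseteq\operatorname{int}W$. By Lemma 8(i), there is a parameter all of whose optimal points lie in $U$. Let $x_0$ be a Pareto optimum among them.

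The $f(x_0)$-optimal points have value $f(x_0)$, so they too lie in $U$. By compactness, so do the $a$-optimal points for all $a$ near $f(x_0)$. Thus Lemma 9 applies with $\varphi=f$.

Shrink $A$ so that its closure lies in the original cube, and so that $x(\cdot)$ extends to a bounded holomorphic map on the concentric polydisc of three times its size. Constants in this step may depend on $f$. For large $k=2^j$, the good parameters fill at least half of the volume of $A$.

For a good $a\in A$, inequality (11) gives $|g_k(x(a))|\le\delta_k$. Let $w$ be a unit vector in $\ker Df_I(x(a))$. By Lemma 9(i), for small $|t|$,
$$V_f(a)-s_a\big(f(x(a)+tw)\big)\le Ct^2 .$$
The second derivatives of $g_k$ are uniformly bounded. Taking $t=\sqrt{\delta_k}$ in (11) therefore yields $|\partial_wg_k(x(a))|\le C\sqrt{\delta_k}$.

Next apply Proposition 2 to $g_k\circ x$, followed by Cauchy's estimates. They bound $g_k\circ x$ and its first derivatives by $C\delta_k^\kappa$ on $A$. By Lemma 9(ii), the two families of directions together span $\mathbb R^n$, uniformly on $A$. So the full gradient $\nabla g_k(x(a))$ is bounded by a constant times a fixed power of $\delta_k$ for every good $a\in A$.

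A second application of Proposition 2, to the components of $(\nabla g_k)\circ x$, gives
$$|g_k(x(a))|+|\nabla g_k(x(a))|\le C\delta_k^{\kappa'}\qquad\text{for all }a\in A,$$
with $\kappa'>0$ independent of $k$.

By Lemma 9(iii), Theorem 3 now applies to $g_k$. Since $\log\log\delta_k^{-1}=(\log k)/(2n)$, we obtain, for any fixed $c_1<c$,
$$\max_W\sigma_k\le e^{-(\log k)^{c_1}}. \tag{12}$$
This holds first for large $k=2^j$. By monotonicity, and since $c_1<c$ is arbitrary, it holds for all large $k$.

*Step 5: all the draws converge.* Given $\mathcal F_k$, each component of $\tilde f_k(x)-f(x)$ is centered Gaussian with variance $2\sigma_k(x)^2$. Take a grid of mesh $1/k$ in $W$, with $O(k^n)$ points. By the Borel–Cantelli lemma, for all large $k$ these differences are at most $C\sqrt{\log k}\,\max_W\sigma_k$ on the grid.

Unconditionally, $\tilde f_k$ has the law of $f$. By Fernique's theorem and the Borel–Cantelli lemma, its Lipschitz constant is at most $C\sqrt{\log k}$ for all large $k$. Therefore
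$$\|\tilde f_k-f\|_\infty\le C\sqrt{\log k}\,\Big(\max_W\sigma_k+\frac1k\Big).$$
By (12), the right side is at most $\frac12e^{-(\log k)^{c'}}$ for any $0<c'<\min(c_1,1)$ and all large $k$. The sequence $(a_k)$ is almost surely dense, and Lemma 8(ii) completes the proof. □

## 5 Conclusions

Under a Gaussian kernel prior with at least two objectives, a small piece of the critical manifold supplies the information that a Lipschitz constant supplies in [14]. As a result, two simple algorithms converge to the whole global Pareto set in every dimension. For $m\le n$ they do so without sampling densely. On a torus this holds almost surely without further conditions, and on a box it holds under the boundary conditions of Theorems 6 and 7.

The results are asymptotic and provide no stopping rule. They rely on exact evaluations and on a correctly specified kernel common to all objectives. The rate in Theorem 7 is slow, and we do not claim that it is sharp.

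Two questions remain open. One is whether Algorithm 1 still converges when only function values are interpolated. The other is whether expected hypervolume improvement also localizes the Pareto set. A version of Theorem 3 without the gradient hypothesis, and with a logarithmic modulus, would be a natural first step toward both.
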